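# Machine Learning Forecasts of Expected Returns When Characteristics Respond to Past Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao, Ma, Neuhierl and Schilling show that, with exogenous characteristics, the first-order error of a pooled machine learning forecast does not depend on the learner. We prove such an expansion, with a closed-form leading term, when characteristics respond to past returns and need be neither stationary nor mixing. We assume sub-Gaussian martingale shocks, bounded functions, and characteristics that are independent across firms given the aggregate history, with overlapping distributions across dates. With $N$ firms, $T$ periods and log covering number $H$, the in-sample remainder is of order $\sqrt{H\min(H,T)/(NT)}$, plus approximation and optimization error. This rate is sharp, and it carries over to forecasts of diversified portfolios when $T=O(N)$. Feedback can push the coverage of time-clustered intervals arbitrarily close to zero. Reweighting the cross-sections restores valid intervals, simultaneously over diversified portfolios with nonvanishing factor exposure, if the remainder is negligible, density ratios can be approximated and factor volatility averages out.

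## 1 Introduction

Expected returns are now routinely forecast by fitting one flexible function to a pooled panel of stocks (Gu et al., 2020). Liao et al. (2024), henceforth LMNS, provide a distribution theory for this practice. Their main theorem writes the forecast error as a weighted average of factor shocks, with weights that are the same for neural networks and for splines. This invariance underlies their forecast confidence intervals (FCIs).

The theorem treats characteristics as strictly exogenous and independent across firms. Yet momentum, size and valuation ratios are built from past returns, and they move together when the market moves. The theorem also gives no closed form for the weights. Finally, it requires the log covering number $H$ of the learner to be $o(\sqrt T)$, however large the number of firms $N$.

We address these three restrictions. Throughout, shocks are sub-Gaussian martingale differences and functions are bounded. At each date, characteristics are independent across firms *given the aggregate history*, and their distributions overlap across dates. Their dynamics are otherwise free.

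First, we show that invariance survives feedback, and we identify the leading term. If $p_t$ is the cross-sectional density of characteristics, $g_\beta$ the loading function and $v_t$ the factor shock, the error of the fitted function at $x$ is, to first order,

$$\Delta(x)=g_\beta(x)'\,\frac{\sum_{t=1}^T p_{t-1}(x)v_t}{\sum_{t=1}^T p_{t-1}(x)}. \tag{1.1}$$

When $T=O(N)$ and approximation and optimization errors are negligible, the expansion holds for all diversified portfolios under the condition

$$H\min(H,T)=o(N). \tag{1.2}$$

For $T=O(N)$, the LMNS condition implies (1.2), and (1.2) is strictly weaker when $N/T\to\infty$.

Second, we show that (1.2) cannot be weakened under our assumptions, even with exogenous characteristics.

Third, we separate invariance from normality. With feedback, the coverage of the LMNS analytic interval can be arbitrarily small.

Fourth, we repair the interval by reweighting the training loss. Suppose also that the ratios $p_0/p_t$ can be approximated, at any rate, and that factor volatility averages out. The leading error is then that of an investor who knows all alphas and betas and observes the factors. We obtain FCIs that hold simultaneously over diversified portfolios with nonvanishing factor exposure.

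### Related Literature

The closest work is LMNS, and our comparisons refer to its November 2024 version. The model and the probability limit of pooled ML are due to Fan et al. (2022). That paper and Jagannathan et al. (2023) develop inference for networks trained period by period. When $p_t$ is constant, (1.1) is the loading times the average factor shock. This is the familiar gap between ex post and ex ante risk premia (Shanken, 1992).

More recently, Barendse and Cheng (2026) obtain rates for pooled networks and debiased inference on Sharpe ratios. Quaini (2026) studies comparisons of ML forecasts under geometric mixing. Their targets are performance measures, whereas ours is the expected return itself.

Bias from feedback is well understood in linear predictive regressions (Stambaugh, 1999; Hjalmarsson, 2010). Conditioning on common shocks follows Andrews (2005). Ziemann and Tu (2022) use martingale arguments to reduce the role of mixing in nonparametric least squares.

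Reweighting to stabilize an adaptive design comes from the bandit literature, where the sampling policy is typically known (Zhang et al., 2021; Bibaut et al., 2021; Leiner et al., 2026). We estimate the weights with the criterion of Kanamori et al. (2009), and we take the subsample standard error from Ibragimov and Müller (2010). Our example of undercoverage adapts the optional stopping argument discussed by Anscombe (1954).

## 2 Background and Intuition

### 2.1 Pooled Machine Learning

Excess returns follow the conditional factor model

$$y_{i,t}=g(x_{i,t-1})+g_\beta(x_{i,t-1})'v_t+u_{i,t},\qquad 1\le i\le N,\ 1\le t\le T.$$

Here $x_{i,t}$ are characteristics, $v_t\in\mathbb R^K$ are unobserved factor shocks, and $u_{i,t}$ are idiosyncratic shocks. Given a class $\mathcal G$ and weight functions $a_t$, let $\widehat g\in\mathcal G$ be any function that minimizes

$$\frac1{NT}\sum_{i,t}a_{t-1}(x_{i,t-1})\{y_{i,t}-f(x_{i,t-1})\}^2 \tag{2.1}$$

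over $f\in\mathcal G$, up to a nonrandom tolerance $\varepsilon^2$. Ordinary pooled ML has $a_t\equiv1$.

For a portfolio $w\in\mathbb R^N$, the expected return, its forecast and the factor exposure are

$$z(w)=\sum_i w_ig(x_{i,T}),\qquad \widehat z(w)=\sum_iw_i\widehat g(x_{i,T}),\qquad \beta_w=\sum_iw_ig_\beta(x_{i,T}).$$

We call $w$ *diversified* if $|w|_\infty\le c_1/N$, for a fixed constant $c_1$. We write $\bar v=T^{-1}\sum_tv_t$ and $\|h\|_n^2=(NT)^{-1}\sum_{i,t}h(x_{i,t-1})^2$.

### 2.2 The Challenge of Feedback

A flexible learner averages the returns of all firm-months with characteristics near $x$. Month $t$ supplies such observations in proportion to $p_{t-1}(x)$, and each carries the shock $g_\beta(x)'v_t$. This suggests (1.1).

With feedback, $p_t$ depends on $v_1,\dots,v_t$. One can then no longer condition on the characteristics and keep the shocks centered. Moreover, the denominator of (1.1) may stay random in the limit and be dependent on the numerator. The ratio need not be normal, even after studentizing.

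## 3 The Forecast Confidence Interval under Feedback

### 3.1 Method: Reweighted Pooled ML

Weights $a_t$ in the loss replace $p_t$ by $a_tp_t$ in (1.1). If $a_tp_t$ is close to $p_0$ at every date, the densities cancel and the leading term becomes $g_\beta'\bar v$. We choose the weights from a finite class $\mathcal W$, such as networks with rounded parameters.

**Reweighting Algorithm.**

*Step 1.* For each $0\le t<T$, let $a_t$ minimize $\sum_i\{a(x_{i,t})^2-2a(x_{i,0})\}$ over $a\in\mathcal W$, breaking ties by a fixed rule.

*Step 2.* Solve (2.1) with these weights. Call the forecast $\widehat z^{\rm RW}(w)$.

*Step 3.* Fix $B>K$ and split the dates into $B$ consecutive blocks of equal length, taking $T$ to be a multiple of $B$. Solve (2.1) on each block, with the same weights, to obtain $\widehat z_1(w),\dots,\widehat z_B(w)$. With $\bar z(w)$ their mean, set

$$\widehat{\rm SE}(w)^2=\frac1{B(B-1)}\sum_{b=1}^B\{\widehat z_b(w)-\bar z(w)\}^2 .$$

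*Step 4.* Report $\widehat z^{\rm RW}(w)\pm c_\alpha\widehat{\rm SE}(w)$, where $c_\alpha^2$ is the $1-\alpha$ quantile of $\frac{K(B-1)}{B-K}F_{K,B-K}$.

No factors or loadings are estimated, and the $B$ refits together use each observation once.

### 3.2 Theory

The assumptions are in Appendix A and the proofs in Appendix B. Define

$$R=\widehat g-g-\Delta,\qquad \varphi=\inf_{f\in\mathcal G}\|f-g-\Delta\|_n,\qquad r=\sqrt{\frac{H\min(H,T)}{NT}},\qquad \rho=\varphi+\varepsilon+r .$$

A quantity is $O_P(\rho)$ if its ratio to $\rho$ is bounded in probability. The forecast remainder is

$$\operatorname{Rem}(w)=\widehat z(w)-z(w)-\sum_iw_i\Delta(x_{i,T}).$$

**Theorem 1** (Expansion). *Let $a_t\equiv1$ and suppose Assumptions 1–3 hold.*

*(i) $\varphi\le\|R\|_n=O_P(\rho)$.*

*(ii) Uniformly over portfolios,*

$$\sup_{w\ne0}\frac{|\operatorname{Rem}(w)|}{\rho\sqrt N|w|_2+H|w|_\infty}=O_P(1).$$

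*(iii) Suppose $R(x_{1,T}),\dots,R(x_{N,T})$ are exchangeable, and $w$ is nonrandom with $|w|_1=O(1)$. Then $\operatorname{Rem}(w)=O_P(\rho+H/N)$. If $w$ has boundedly many nonzero entries and $H=o(N)$, then $\operatorname{Rem}(w)=O_P(\rho)$.*

*(iv) If firms have memory $\tau$ in the sense of Assumption 4, then (i)–(iii) also hold with $r^2$ replaced by $r_\tau^2=H\tau\sqrt{\log T}/(NT)$.*

Suppose (1.2) holds and $\varepsilon=o(T^{-1/2})$. By (i), the in-sample remainder is $o_P(T^{-1/2})$ if and only if $\varphi$ is. If it is, and $T=O(N)$, then $H/N=O(r)$ and (ii) gives

$$\widehat z(w)-z(w)=\sum_iw_i\Delta(x_{i,T})+o_P(T^{-1/2}) \tag{3.1}$$

uniformly over diversified portfolios, including those chosen from the data. The leading term does not involve $\mathcal G$.

Part (iii) extends (3.1) to concentrated portfolios. Its condition holds when firms' histories are exchangeable given the aggregate history and training ignores their labels. By (iv), if firm-level dynamics also mix geometrically, single-stock forecasts tolerate $H$ as large as $N$, up to logarithmic factors.

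The next result gives a condition for $\varphi=o_P(T^{-1/2})$. It requires no rate of approximation for the loadings or the densities. Here $\|\cdot\|$ is the norm of $L^2(\mu)$, with $\mu$ the reference measure of Assumption 2.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $\mu$ and $g_\beta$ are fixed, and all $p_t$ lie in a fixed compact subset of $L^2(\mu)$. If*

$$\sqrt T\inf_{f\in\mathcal G}\|f-g-T^{-1/2}h\|\to0 \tag{3.2}$$

*for every $h$ in a dense subset of $L^2(\mu)$, then $\varphi=o_P(T^{-1/2})$.*

On a compact domain, (3.2) holds if $\mathcal G$ contains a network within $o(T^{-1/2})$ of $g$ and eventually has room to add $T^{-1/2}$ times any fixed shallow network.

We next show that the rate $r$ is attained.

**Theorem 2** (Sharpness). *Let $N,T\to\infty$, and let $k$ be integers with $\log(NT)\le\min(k,T)$ and $k\le N/20$. There are a model and a class $\mathcal G$ that satisfy Assumptions 1–3 with $H=4k$ and have the following properties.*

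*(i) Characteristics are independent across firms and independent of all shocks.*

*(ii) Both $g$ and $g+\Delta$ belong to $\mathcal G$, and pooled least squares over constants returns exactly $g+\Delta$.*

*(iii) With probability tending to one, every pooled least squares minimizer over $\mathcal G$ satisfies $\inf_x|R(x)|\ge cr$, for an absolute constant $c>0$.*

Thus, when $H\min(H,T)$ is of order $N$, two correctly specified learners can disagree at order $T^{-1/2}$ about every stock. No common expansion of any form then exists.

For the variance, LMNS use the time-clustered standard error of a series regression. If the series forecast is $\sum_{i,t}\Lambda_{i,t}y_{i,t}$, this is

$$\widehat{\rm SE}_{\rm cl}^2=\sum_t\Big[\sum_i\Lambda_{i,t}\{y_{i,t}-\widehat g(x_{i,t-1})\}\Big]^2 .$$

Their exogeneity assumption cannot simply be dropped from the resulting FCI.

**Theorem 3** (Undercoverage). *Fix $\epsilon\in(0,1)$ and a critical value $c_0>0$. There is a model with one factor, one binary characteristic and a saturated regression, satisfying Assumptions 1–3 with constants that depend on $(\epsilon,c_0)$, in which the equal-weighted portfolio $w$ of firms with $x_{i,T}=1$ satisfies*

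$$\limsup P\big(|\widehat z(w)-z(w)|\le c_0\widehat{\rm SE}_{\rm cl}\big)\le\epsilon .$$

**Theorem 4** (Reweighted FCI). *Suppose Assumptions 1–3 and 5 hold, together with (1.2), $T=O(N)$ and $\varepsilon=o(T^{-1/2})$. Fix $c_2>0$, and let $\mathcal P$ be the set of diversified portfolios with $|\beta_w|\ge c_2$.*

*(i) Uniformly over diversified $w$, $\ \widehat z^{\rm RW}(w)-z(w)=\beta_w'\bar v+o_P(T^{-1/2})$. Moreover, $\sqrt T\bar v\to^d\mathcal N(0,\Sigma)$.*

*(ii) $\liminf P\big(|\widehat z^{\rm RW}(w)-z(w)|\le c_\alpha\widehat{\rm SE}(w)\text{ for all }w\in\mathcal P\big)\ge1-\alpha$.*

*(iii) Let $w$ be a possibly random portfolio with $P(w\in\mathcal P)\to1$. If $K=1$, or if $\beta_w$ converges in probability to a constant, then $|\widehat z^{\rm RW}(w)-z(w)|/\widehat{\rm SE}(w)\to^d|t_{B-1}|$.*

Reweighting also helps without feedback. If the $p_t$ are nonrandom and $\operatorname{Var}(v_t)=\Sigma$, then

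$$\operatorname{Var}\Delta(x)=\frac{T\sum_tp_{t-1}(x)^2}{\{\sum_tp_{t-1}(x)\}^2}\operatorname{Var}\{g_\beta(x)'\bar v\}.$$

The fraction exceeds one unless $p_t(x)$ is constant over the sample.

## 4 Uncertainty Aversion under Feedback

An uncertainty-averse investor in the sense of Garlappi et al. (2007) ranks portfolios by the lower end of their FCIs. Her choice depends on the forecasts, so she needs simultaneous coverage.

Let $V$ be a given covariance matrix of returns and $\gamma$ her risk aversion. Suppose she maximizes

$$\widehat z^{\rm RW}(w)-c_\alpha\widehat{\rm SE}(w)-\tfrac\gamma2w'Vw$$

over a subset of $\mathcal P$. On the event in Theorem 4(ii), the true utility $z(w)-\frac\gamma2w'Vw$ of her chosen portfolio is at least the maximized value. That value is therefore an asymptotic $1-\alpha$ lower confidence bound for her utility.

## 5 Conclusion

Under our assumptions, the leading error of pooled ML remains free of the learner when characteristics respond to returns, and (1.2) is the exact worst-case complexity threshold. Normal inference can fail, and reweighting restores valid intervals.

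Our results do not cover heavy-tailed shocks or intervals for factor-neutral portfolios. Continuous macroeconomic inputs are also excluded, because they violate overlap. We have not studied finite-sample performance.

## A Assumptions and Technical Intuitions

### A.1 Assumptions

Limits are taken as $N,T\to\infty$ with $\log(NT)\le T$. The number of factors $K$ and a constant $\kappa\ge1$ are fixed. The model and the function classes may depend on $(N,T)$. Put $\delta=1/(NT)$.

**Assumption 1** (Shocks). *The variables $x_{i,t}$, $v_t$ and $u_t=(u_{1,t},\dots,u_{N,t})'$ are adapted to a filtration $(\mathcal F_t)$. For all conformable $\lambda$,*

$$\mathbb E(e^{\lambda'v_t}\mid\mathcal F_{t-1})\le e^{\kappa|\lambda|^2/2},\qquad \mathbb E(e^{\lambda'u_t}\mid\mathcal F_{t-1})\le e^{\kappa|\lambda|^2/2}.$$

*Also, $|g|\le\kappa$ and $|g_\beta|\le\kappa$.*

**Assumption 2** (Cross-sections). *There are a $\sigma$-field $\mathcal A$, for which $v_1,\dots,v_T$ are measurable, and a nonrandom probability measure $\mu$ such that, for each $0\le t\le T$:*

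*(i) $x_{1,t},\dots,x_{N,t}$ are independent given $\mathcal A$.*

*(ii) The average of their conditional laws has a $\mu$-density $p_t\le\kappa$ that is $\mathcal A\cap\mathcal F_t$-measurable.*

*In addition, $\bar p=T^{-1}\sum_{t=1}^Tp_{t-1}$ satisfies $P(\inf_x\bar p(x)\ge1/\kappa)\to1$.*

We set $\Delta=0$ when this last bound fails. For an example, let

$$x_{i,t}=\Psi_t(x_{i,t-1},y_{i,t},s_t,\eta_{i,t}),$$

where $\Psi_t$ is any measurable map and $s_t$ is an adapted aggregate state. Let $\mathcal A$ be generated by the path of $(v_t,s_t)$. Suppose the firm-level inputs $(x_{i,0},u_{i,\cdot},\eta_{i,\cdot})$ are independent across firms and of $\mathcal A$. Then (i) holds, and the conditional law of $x_{i,t}$ depends on the aggregate path only up to date $t$. The existence of the densities and their bounds form the overlap condition. This is a substantive restriction, which LMNS do not state.

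**Assumption 3** (Learner). *The class $\mathcal G$ is nonrandom and its elements are bounded by $\kappa$. It contains a $\delta$-net $\mathcal G_0$ in the supremum norm with at most $e^H$ elements, where $H\ge\log(NT)$.*

For bounded classes, the covering condition of LMNS with pseudo dimension $p(\mathcal G)$ gives $H=O(p(\mathcal G)\log(NT))$.

**Assumption 4** (Short memory, used only in Theorem 1(iv)). *Split the dates $0,\dots,T-1$ into residue classes modulo $\tau\le T$. Let $\gamma_j$ be the total variation distance between the joint law, given $\mathcal A$, of the cross-sections in class $j$ and the product of their conditional laws. Then $\sum_j\gamma_j\to^P0$.*

If firms' paths are conditionally independent and $\beta$-mixing with coefficients at most $b(\cdot)$, then $\sum_j\gamma_j\le NTb(\tau)$. Geometric mixing therefore allows $\tau=O(\log(NT))$.

**Assumption 5** (Reweighting, used only in Theorem 4).

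*(i) $p_t\ge1/\kappa$ for $t<T$. The class $\mathcal W$ is nonrandom and consists of at most $e^H$ functions with values in $[\kappa^{-2},\kappa^2]$. It satisfies $T^{-1}\sum_{t=0}^{T-1}\mathbb E\min_{a\in\mathcal W}\|a-p_0/p_t\|^2\to0$.*

*(ii) Condition (3.2) holds with $h=g_\beta'b$ for every $b\in\mathbb R^K$.*

*(iii) For a positive definite $\Sigma$ and each $s\in(0,1]$, $\ T^{-1}\sum_{t\le sT}\mathbb E(v_tv_t'\mid\mathcal F_{t-1})\to^Ps\Sigma$.*

### A.2 Technical intuitions

Write

$$\mathbb P_t\phi=\frac1N\sum_i\phi(x_{i,t}),\qquad P_t\phi=\int\phi p_t\,d\mu,\qquad \bar{\mathbb P}=\frac1T\sum_{t=1}^T\mathbb P_{t-1},\qquad \mu\phi=\int\phi\,d\mu,$$

and put $\ell=\sqrt{\min(H,T)/T}$, so that $r=\ell\sqrt{H/N}$.

The critical term in the least squares criterion is $T^{-1}\sum_tv_t'(\mathbb P_{t-1}-P_{t-1})(g_\beta h)$, where $h$ is a difference of two candidates. We bound it in two stages. Given $\mathcal A$, each cross-section concentrates, which yields the factor $\sqrt{H/N}$. Unconditionally, the sum over dates is a martingale, which yields the factor $\ell$. Neither stage uses mixing.

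The first stage is too weak when $h$ is large on a few firms. We therefore clip $h$ at a large multiple of $\ell$. The excess is supported on few firms at every date, and the curvature of the loss absorbs it.

Formula (1.1) also identifies the function $\zeta^*$ of LMNS for characteristic-based portfolios. Let the $p_t$ be nonrandom and $w_i=\psi(x_{i,T})/N$, with $\psi$ bounded and nonrandom. Set $\zeta^*=\psi p_T/\bar p$. Then

$$\sum_iw_i\Delta(x_{i,T})=\frac1T\sum_tv_t'P_{t-1}(\zeta^*g_\beta)+O_P(\sqrt\delta)=\frac1{NT}\sum_{i,t}\zeta^*(x_{i,t-1})g_\beta(x_{i,t-1})'v_t+O_P(\sqrt\delta).$$

The first error is centered given $\mathcal A$, with conditional variance $O(\|\Delta\|^2/N)$. The second is a martingale with variance $O(\delta)$.

## B Proofs

We abbreviate "with probability approaching one" as w.p.a.1. Constants $C$ may change from line to line and do not depend on $N$, $T$ or $H$.

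Integrating the bounds of Assumption 1 over $\lambda\sim\mathcal N(0,I/(2\kappa))$ gives

$$\mathbb E(e^{|v_t|^2/(4\kappa)}\mid\mathcal F_{t-1})\le2^{K/2},\qquad \mathbb E(e^{|u_t|^2/(4\kappa)}\mid\mathcal F_{t-1})\le2^{N/2}.$$

By iterated expectations and Markov's inequality, w.p.a.1,

$$\frac1T\sum_t|v_t|^2+\frac1{NT}\sum_t|u_t|^2\le C,\qquad \max_t|v_t|\le C\sqrt{\log T}. \tag{B.1}$$

### B.1 Concentration

**Lemma 1.** *Suppose Assumptions 1–3 hold and fix $c>0$. The following statements hold w.p.a.1, with $C$ depending only on $(c,\kappa,K)$.*

*(a) Take at most $e^{cH}$ bounded functions that are fixed given $\mathcal A$. For each such $\phi$ and all $0\le t\le T$,*

$$|(\mathbb P_t-P_t)\phi|\le C\big(\|\phi\|\sqrt{H/N}+\|\phi\|_\infty H/N\big). \tag{B.2}$$

*If $\phi\ge0$, then also*

$$\mu\phi+\mathbb P_t\phi\le C\big(\bar{\mathbb P}\phi+\|\phi\|_\infty H/N\big). \tag{B.3}$$

*(b) Take at most $e^{cH}$ sequences $(d_t)$, where $d_t$ is $\mathcal F_{t-1}$-measurable with entries bounded by $c$. Each sequence in $\mathbb R^K$ satisfies*

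$$\Big|\frac1T\sum_td_t'v_t\Big|\le C\ell\Big(\frac1T\sum_t|d_t|^2\Big)^{1/2}+C\delta, \tag{B.4}$$

*and each sequence in $\mathbb R^N$ satisfies*

$$\Big|\frac1{NT}\sum_td_t'u_t\Big|\le C\sqrt{H\delta}\Big(\frac1{NT}\sum_t|d_t|^2\Big)^{1/2}+CH\delta. \tag{B.5}$$

*Proof.* (a) Apply Bernstein's inequality given $\mathcal A$, using $P_t\phi^2\le\kappa\|\phi\|^2$. A union bound over the functions and the $T+1\le e^H$ dates gives (B.2).

If $\phi\ge0$, then $\|\phi\|^2\le\|\phi\|_\infty\mu\phi$. The right side of (B.2) is therefore at most $\mu\phi/(2\kappa)+C\|\phi\|_\infty H/N$. Averaging over $t<T$ and using $\bar p\ge1/\kappa$ gives the bound on $\mu\phi$. The bound on $\mathbb P_t\phi$ then follows from $P_t\phi\le\kappa\mu\phi$.

(b) We use the method of mixtures (de la Peña et al., 2004). Let $S$ be either unnormalized sum, and let $V=\kappa\sum_t|d_t|^2$. Assumption 1 gives $\mathbb Ee^{\lambda S-\lambda^2V/2}\le1$ for all real $\lambda$. Integrating over $\lambda\sim\mathcal N(0,\delta^{-2})$ yields

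$$\mathbb E\Big[\frac{\delta}{\sqrt{V+\delta^2}}\exp\Big\{\frac{S^2}{2(V+\delta^2)}\Big\}\Big]\le1 .$$

Since $\log(1+V/\delta^2)\le CH$, Markov's inequality and a union bound give $|S|\le C\sqrt H(\sqrt V+\delta)$ for all the sequences, w.p.a.1. This proves (B.5), and (B.4) when $H\le T$. When $H>T$ we have $\ell=1$, and (B.4) follows from Cauchy–Schwarz and (B.1). ∎

### B.2 An oracle inequality

Let $q_t=a_tp_t$ and $\bar q=T^{-1}\sum_{t=1}^Tq_{t-1}$. Define $\Delta_a$ as $\Delta$, with $q_t$ in place of $p_t$ in (1.1).

**Lemma 2.** *Suppose Assumptions 1–3 hold. Let each $a_t$ be $\mathcal F_t$-measurable and belong to a nonrandom set $\mathcal W$ of at most $e^H$ functions with values in $[\kappa^{-2},\kappa^2]$. Let $D$ be a function that is fixed given $\mathcal A$, with $\|D\|_\infty\le c\ell$ for a constant $c$. Put*

$$\omega=\inf_{f\in\mathcal G}\|f-g-D\|_n+\|\Delta_a-D\|+\varepsilon+r .$$

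*There is a nonrandom integer $k_0\le CH$ such that, w.p.a.1, for some set $E$ of $k_0$ firms,*

$$\|\widehat g-g-D\|_n\le C\omega,\qquad \frac1N\sum_{i\notin E}(\widehat g-g-D)^2(x_{i,T})\le C\omega^2. \tag{B.6}$$

*On the same event, for all $w$,*

$$\Big|\sum_iw_i(\widehat g-g-D)(x_{i,T})\Big|\le C\big(\omega\sqrt N|w|_2+H|w|_\infty\big). \tag{B.7}$$

*Proof. Step 1: clipping.* Let $\theta=M\ell$, where the constant $M\ge1$ is chosen in Step 3. Until then, $C$ does not depend on $M$.

For $h$ in the nonrandom set $\mathcal G_0-\mathcal G_0$, let $h_1$ be $h$ clipped to $[-\theta,\theta]$, and let $h_2=h-h_1$. Then

$$|h_2|\le|h||h_1|/\theta\le h^2/\theta. \tag{B.8}$$

Put $s^2=\|h\|_n^2+\theta^2H/N=\|h\|_n^2+M^2r^2$. Applying (B.3) to $h_1^2$ gives

$$\|h_1\|^2+\max_t\mathbb P_th_1^2\le Cs^2. \tag{B.9}$$

Next apply (B.2) to the coordinates of $ag_\beta h_1$ and to $aDh_1$, for every $a\in\mathcal W$. With (B.9), this gives for all $t<T$

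$$|(\mathbb P_t-P_t)(a_tg_\beta h_1)|\le Cs\sqrt{H/N},\qquad |(\mathbb P_t-P_t)(a_tDh_1)|\le Csr. \tag{B.10}$$

These bounds, and those of Step 2, hold w.p.a.1 simultaneously for all $h\in\mathcal G_0-\mathcal G_0$.

*Step 2: the score.* Define

$$\Gamma(h)=\frac1{NT}\sum_{i,t}(a_{t-1}h)(x_{i,t-1})\{y_{i,t}-(g+D)(x_{i,t-1})\}.$$

By the definition of $\Delta_a$, we have $T^{-1}\sum_tv_t'P_{t-1}(a_{t-1}g_\beta h_1)=\mu(\bar q\Delta_ah_1)$. Hence $\Gamma(h)=I_0+\dots+I_5$, where

$$\begin{aligned}
I_0&=\frac1{NT}\sum_{i,t}(a_{t-1}h)(x_{i,t-1})u_{i,t}, & I_1&=\frac1T\sum_tv_t'(\mathbb P_{t-1}-P_{t-1})(a_{t-1}g_\beta h_1),\\
I_2&=-\frac1T\sum_t(\mathbb P_{t-1}-P_{t-1})(a_{t-1}Dh_1), & I_3&=\mu\{\bar q(\Delta_a-D)h_1\},\\
I_4&=\frac1T\sum_tv_t'\mathbb P_{t-1}(a_{t-1}g_\beta h_2), & I_5&=-\frac1T\sum_t\mathbb P_{t-1}(a_{t-1}Dh_2).
\end{aligned}$$

The coefficients of the shocks in $I_0$, $I_1$ and $I_4$ do not involve $D$. They are $\mathcal F_{t-1}$-measurable and bounded independently of $M$, so Lemma 1(b) applies. Note also that $\delta\le H\delta\le r^2$.

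By (B.5), $|I_0|\le C(sr+r^2)$. By (B.4) and (B.10), $|I_1|+|I_2|\le C(sr+r^2)$. By (B.9), $|I_3|\le Cs\|\Delta_a-D\|$. By (B.8), $|I_5|\le C\ell\|h\|_n^2/\theta\le Cs^2/M$.

For $I_4$, use (B.8), Cauchy–Schwarz and (B.9):

$$|\mathbb P_{t}(a_{t}g_\beta h_2)|^2\le C\theta^{-2}\,\mathbb P_th^2\;\mathbb P_th_1^2\le C\theta^{-2}s^2\,\mathbb P_th^2 .$$

Then (B.4) gives $|I_4|\le C\ell s\|h\|_n/\theta+C\delta\le Cs^2/M+Cr^2$. Altogether,

$$|\Gamma(h)|\le C\big\{s^2/M+s(r+\|\Delta_a-D\|)+r^2\big\}. \tag{B.11}$$

*Step 3: the in-sample bound.* Let $\widehat f\in\mathcal G_0$ be within $\delta$ of $\widehat g$. By (B.1), their values of (2.1) differ by at most $C\delta$. Let $\widetilde f$ minimize $\|f-g-D\|_n$ over $\mathcal G_0$, and put $h=\widehat f-\widetilde f$. Comparing (2.1) at $\widehat f$ and $\widetilde f$ gives

$$\kappa^{-2}\|h\|_n^2\le2\Gamma(h)+2\kappa^2\|h\|_n\|\widetilde f-g-D\|_n+\varepsilon^2+C\delta .$$

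Choose $M$ so that the constant in (B.11) satisfies $2C/M\le\kappa^{-2}/2$. Then $\|h\|_n^2\le C(\omega\|h\|_n+\omega^2)$, so $\|h\|_n\le C\omega$. The triangle inequality gives the first part of (B.6).

*Step 4: the forecast date.* Apply (B.3) to the indicators $1\{|f-g-D|>j\delta\}$, for $f\in\mathcal G_0$ and integers $0\le j\le C/\delta$. For larger $j$ these indicators vanish. With $e=\widehat f-g-D$, we obtain for all $j\ge0$

$$\#\{i:|e(x_{i,T})|>j\delta\}\le CN\,\bar{\mathbb P}1\{|e|>j\delta\}+CH .$$

Let $E$ consist of the $k_0=\min(N,\lceil CH\rceil)$ firms with the largest $|e(x_{i,T})|$. Among the other firms, the same inequality holds without the term $CH$. Multiply it by $(2j+1)\delta^2$ and sum over $j$. Since

$$e^2\le\delta^2\sum_{j\ge0}(2j+1)1\{|e|>j\delta\}\le(|e|+\delta)^2,$$

we get $N^{-1}\sum_{i\notin E}e(x_{i,T})^2\le C(\|e\|_n+\delta)^2$. This proves the second part of (B.6).

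For (B.7), use Cauchy–Schwarz outside $E$ and the bound $|\widehat g-g-D|\le C$ on $E$. ∎

### B.3 Proof of Theorem 1

Take $\mathcal W=\{1\}$, so that $\Delta_a=\Delta$. For each $x$, we have $|\Delta(x)|\le\kappa|T^{-1}\sum_tp_{t-1}(x)g_\beta(x)'v_t|$. Assumption 1 therefore gives

$$P(|\Delta(x)|>b)\le2\exp\{-Tb^2/(2\kappa^7)\},\qquad b>0 .$$

Let $D$ be $\Delta$ clipped at $\pm\sqrt{2\kappa^7}\,\ell$. Integrating the tail bound yields $\mathbb E\|\Delta-D\|^2\le Ce^{-\min(H,T)}\le C\delta$. Both functions are fixed given $\mathcal A$, so $\mathbb E\,\mathbb P_t(\Delta-D)^2\le\kappa\,\mathbb E\|\Delta-D\|^2$ for every $t$. Thus

$$\|\Delta-D\|^2+\|\Delta-D\|_n^2+\mathbb P_T(\Delta-D)^2=O_P(\delta). \tag{B.12}$$

In particular, $\omega=O_P(\rho)$.

*Parts (i) and (ii).* The lower bound in (i) holds because $\widehat g\in\mathcal G$. The upper bound follows from (B.6) and (B.12). Part (ii) follows from (B.7), (B.12) and Cauchy–Schwarz.

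*Part (iii).* Write $R_i=R(x_{i,T})$ and $\bar R=N^{-1}\sum_i|R_i|$. Taking the weights $\operatorname{sgn}(R_i)/N$ in (ii) gives $\bar R=O_P(\rho+H/N)$. By exchangeability, $\mathbb E(|R_i|/\bar R)\le1$, with $0/0=0$. Markov's inequality then gives $\sum_i|w_iR_i|=O_P(\bar R)$.

For the second claim, let $NQ^2$ be the sum of the $R_i^2$ after the $k_0$ largest are removed. By (B.6) and (B.12), $Q=O_P(\rho)$. For any $L>0$, at most $k_0+N/L^2$ firms have $|R_i|>LQ$. Since $Q$ is symmetric in the firms, exchangeability gives

$$P(|R_i|>LQ)\le k_0/N+L^{-2}.$$

As $k_0/N\to0$, each $R_i$ is $O_P(\rho)$.

*Part (iv).* Take at most $e^{cH}$ sequences of functions $(\phi_t)$ that are fixed given $\mathcal A$. Within each residue class, apply Bernstein's inequality under the product law, and take a union bound. Returning to the true conditional law costs probability at most $\sum_j\gamma_j$. Summing over classes and using Cauchy–Schwarz gives, w.p.a.1,

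$$\Big|\frac1T\sum_t(\mathbb P_{t-1}-P_{t-1})\phi_t\Big|\le C\sqrt{H\tau\delta}\Big(\frac1T\sum_t\|\phi_t\|^2\Big)^{1/2}+CH\tau\delta\max_t\|\phi_t\|_\infty. \tag{B.13}$$

Let $h\in\mathcal G_0-\mathcal G_0$. Taking $\phi_t=h^2$ and arguing as for (B.3) gives $\|h\|\le C(\|h\|_n+r_\tau)$. Now write

$$\Gamma(h)=I_0+\frac1T\sum_t(\mathbb P_{t-1}-P_{t-1})\{h(g_\beta'v_t-D)\}+\mu\{\bar p(\Delta-D)h\}.$$

Bound the first term by (B.5), the second by (B.13) and (B.1), and the third by Cauchy–Schwarz. This gives

$$|\Gamma(h)|\le C(\|h\|_n+r_\tau)(r_\tau+\|\Delta-D\|).$$

With this bound in place of (B.11), Steps 3 and 4 of Lemma 2 and the arguments above apply with $r_\tau$ in place of $r$. ∎

### B.4 Proof of Proposition 1

Let $\mathcal K$ be the compact set containing the $p_t$, and let $Y=T^{-1/2}\sum_tp_{t-1}v_t\in L^2(\mu)^K$. Let $\Pi_J$ project on the first $J$ elements of an orthonormal basis of the closed span of $\mathcal K$. Orthogonality of martingale increments gives $\mathbb E\|Y\|^2\le C$ and

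$$\mathbb E\|(I-\Pi_J)Y\|^2\le C\sup_{p\in\mathcal K}\|(I-\Pi_J)p\|^2 .$$

The right side tends to zero as $J\to\infty$, so $Y$ is tight.

The density $\bar p$ lies in the closed convex hull of $\mathcal K$, which is compact. By dominated convergence, the map $(Y,p)\mapsto g_\beta'Y/p$ is continuous on $\{1/\kappa\le p\le\kappa\}$. Hence $\sqrt T\Delta$ is tight in $L^2(\mu)$.

The left side of (3.2) is 1-Lipschitz in $h$, so it tends to zero uniformly on compact sets. Therefore $\inf_{f\in\mathcal G}\|f-g-\Delta\|=o_P(T^{-1/2})$. The minimizer of this distance over $\mathcal G_0$ is fixed given $\mathcal A$, so

$$\mathbb E(\varphi^2\mid\mathcal A)\le\kappa\Big(\inf_{f\in\mathcal G}\|f-g-\Delta\|+\delta\Big)^2=o_P(1/T). \tag{B.14}$$

The conditional Markov inequality completes the proof. ∎

### B.5 Proof of Theorem 2

*Construction.* Put $m=\min(k,T)$ and $d=m+k$. Split $\{1,\dots,T\}$ into $m$ blocks, each of length at least $T/(2m)$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{-1,1\}^d$. For $t$ in block $b$, let $x_{i,t-1}$ be $\xi_i$ with the sign of coordinate $b$ reversed. Let $x_{i,T}=\xi_i$.

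Set $g=0$, $g_\beta=1$ and $u_{i,t}=0$. Let the $v_t$ be independent uniform signs, independent of the $\xi_i$. Take $\mathcal A=\sigma(v_1,\dots,v_T)$, $\mathcal F_t=\sigma(\xi,v_1,\dots,v_t)$ and $\mu$ uniform. Then Assumptions 1 and 2 hold with $p_t\equiv1$, and $\Delta=\bar v$.

For nonempty $A\subseteq\{1,\dots,d\}$, let $\chi_A(x)=\prod_{j\in A}x_j$. Let $\mathcal G$ consist of all functions $\psi\circ\chi_A$ with $\psi:\{-1,1\}\to[-1,1]$. It has a $\delta$-net of size at most $2^d(NT+1)^2$, which is eventually below $e^{4k}$. Parts (i) and (ii) are immediate.

*Reduction to a correlation.* Put $\bar\chi_A=N^{-1}\sum_i\chi_A(\xi_i)$. By Hoeffding's inequality, $\max_A|\bar\chi_A|\le1/2$ except with probability $2\cdot4^ke^{-N/8}\to0$. On this event, each value of each $\chi_A$ has sample frequency in $[1/4,3/4]$.

A minimizer $\widehat g$ equals the two cell means of $y$ for some $A$. So $R=\widehat g-\bar v$ is constant on each of the two cells and has sample mean zero. It follows that $\inf_x|R(x)|\ge\|R\|_n/3$. By Pythagoras and optimality,

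$$\|R\|_n^2=\|y-\bar v\|_n^2-\|y-\widehat g\|_n^2\ge\max_A\langle\chi_A,y-\bar v\rangle_n^2,$$

where $\langle\cdot,\cdot\rangle_n$ is the sample inner product. The inequality holds because the cell means for $A$ fit at least as well as $\bar v+\langle\chi_A,y-\bar v\rangle_n\chi_A$.

*The time-series factor.* Let $V_b$ be the sum of $v_t$ over block $b$, and let $A_1=\{b\le m:V_b<0\}$. Consider $A=A_1\cup A_2$, with $A_2$ a nonempty subset of $\{m+1,\dots,d\}$. Then $\langle\chi_A,y-\bar v\rangle_n=\bar\chi_AJ$, where $J$ does not depend on $A_2$ and

$$J\ge T^{-1}\sum_b|V_b|-|\bar v| .$$

A sum $V$ of $n$ independent signs has $\mathbb EV^4\le3n^2$, so $\mathbb E|V|\ge\sqrt{n/3}$ by Hölder's inequality. Thus $T^{-1}\sum_b|V_b|$ has mean at least $\sqrt{m/(6T)}$ and variance at most $1/T$. Since $m\to\infty$ and $\bar v=O_P(T^{-1/2})$, we have $J\ge\frac13\sqrt{m/T}$ w.p.a.1.

*The cross-sectional factor.* Condition on $\mathcal A$, which fixes $A_1$. The Paley–Zygmund inequality and symmetry give $P(V\ge\sqrt n/2)\ge3/32>1/16$. Split the firms into $k'=\lfloor k/8\rfloor$ groups of size at least $N/(2k')$, and apply this bound to each group. We obtain

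$$P\big(\bar\chi_A\ge\sqrt{k'/(8N)}\ \big|\ \mathcal A\big)\ge16^{-k'}\ge2^{-k/2}.$$

Two distinct nonconstant parities of a uniform vector are independent, so these events are pairwise independent across the $2^k-1$ choices of $A_2$. The number that occur has mean at least $(2^k-1)2^{-k/2}\to\infty$, and variance at most its mean. Hence one of them occurs w.p.a.1.

Combining the steps gives $\inf_x|R(x)|\ge\frac19\sqrt{mk'/(8NT)}$ w.p.a.1. Since $H\min(H,T)\le16km$, part (iii) follows. ∎

### B.6 Proof of Theorem 3

Let $g=0$, $g_\beta=1$ and $u_{i,t}=0$. Let the $v_t$ be independent uniform signs with partial sums $S_t$. Put $L=\sqrt{2/\epsilon}$ and $c=L+3c_0$.

By the law of the iterated logarithm at zero, there is $s_0\in(0,1)$ such that a Brownian motion $W$ satisfies

$$P\Big(\sup_{s_0\le s\le1}W_s/\sqrt s>c\Big)>1-\epsilon/2 .$$

Let $\nu$ be the first $t\in[s_0T,T]$ with $S_t>c\sqrt t$, and let $\nu=T$ if there is none. Donsker's theorem gives $\liminf P(S_\nu>c\sqrt\nu)\ge1-\epsilon/2$. As $\nu$ is a stopping time, $\mathbb E(S_T-S_\nu)^2\le T$. So $|S_T-S_\nu|\le L\sqrt T$ with probability at least $1-\epsilon/2$.

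Let the $\xi_i$ be independent, uniform on $[0,1]$ and independent of the $v_t$. Set $x_{i,t}=1\{\xi_i\le\pi_t\}$, where $\pi_t=1/2$ for $t<\nu$ and $\pi_t=\sqrt{s_0}/4$ for $t\ge\nu$. One may read $x=1$ as distress, which becomes rare after a market rally. Take $\mu$ uniform on $\{0,1\}$, the $\sigma$-fields of Section B.5, and $\mathcal G$ equal to all maps from $\{0,1\}$ to $[-1,1]$. Assumptions 1–3 hold with $\kappa=2/\sqrt{s_0}$ and $H=3\log(NT)$.

Let $\eta=\#\{i:\xi_i\le\sqrt{s_0}/4\}/\#\{i:\xi_i\le1/2\}$. Then $0<\eta\le\sqrt{s_0}$ w.p.a.1, and hence $\eta^2T\le\nu$. With $G=\nu+\eta(T-\nu)$, the saturated regression gives

$$G\,\widehat z(w)=S_\nu+\eta(S_T-S_\nu),$$

$$G^2\,\widehat{\rm SE}_{\rm cl}^2=\sum_{t\le\nu}\{v_t-\widehat z(w)\}^2+\eta^2\sum_{t>\nu}\{v_t-\widehat z(w)\}^2\le8\nu .$$

On the two events above, $G\,\widehat z(w)>(c-L)\sqrt\nu=3c_0\sqrt\nu$. Therefore $\widehat z(w)>c_0\widehat{\rm SE}_{\rm cl}$, while $z(w)=0$. This has probability at least $1-\epsilon-o(1)$. ∎

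### B.7 Proof of Theorem 4

*The weights.* Each $a_t$ is $\mathcal F_t$-measurable. The population criterion $P_ta^2-2P_0a$ equals $P_t(a-p_0/p_t)^2$, up to a term free of $a$. Therefore

$$P_t(a_t-p_0/p_t)^2\le\min_{a\in\mathcal W}P_t(a-p_0/p_t)^2+2\max_{a\in\mathcal W}\big|(\mathbb P_t-P_t)a^2-2(\mathbb P_0-P_0)a\big| .$$

Apply Hoeffding's maximal inequality given $\mathcal A$, separately at dates $t$ and $0$. The last term then has expectation at most $C\sqrt{H/N}$, which tends to zero by (1.2). Also $\|q_t-p_0\|^2\le\kappa P_t(a_t-p_0/p_t)^2$. Assumption 5(i) now gives

$$\eta_T^2:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|q_t-p_0\|^2\to0 .$$

*The expansion.* We have the identity

$$\Delta_a-g_\beta'\bar v=\frac{g_\beta'}{\bar q}\Big\{\frac1T\sum_t(q_{t-1}-p_0)v_t-(\bar q-p_0)\bar v\Big\},\qquad \bar q\ge\kappa^{-3}.$$

The first term in braces is a martingale whose expected squared norm is at most $C\eta_T^2/T$. The second has norm $O_P(\eta_T)O_P(T^{-1/2})$. Hence $\|\Delta_a-g_\beta'\bar v\|=o_P(T^{-1/2})$.

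Apply Lemma 2 with $D=g_\beta'\bar v\,1\{|\bar v|\le\ell\}$. Since $\ell\sqrt T\to\infty$, we have $D=g_\beta'\bar v$ w.p.a.1. The expression in Assumption 5(ii) is $\kappa$-Lipschitz in $b$, so it tends to zero uniformly on bounded sets. Thus $\inf_f\|f-g-D\|=o_P(T^{-1/2})$. The argument for (B.14) gives the same rate in $\|\cdot\|_n$.

Consequently $\omega=o_P(T^{-1/2})$. Since $H/N=O(r)$, inequality (B.7) proves the expansion in (i).

Lemmas 1 and 2 also hold when time averages run over a single block, with constants that depend on $B$. Indeed, the block average of $p_t$ is at least $1/\kappa$, and in Lemma 1(b) one sets $d_t=0$ outside the block. The preceding argument then gives, uniformly over diversified $w$,

$$\widehat z_b(w)-z(w)=\beta_w'\bar v_b+o_P(T^{-1/2}),$$

where $\bar v_b$ is the mean of $v_t$ over block $b$.

*Coverage.* Put $Z_b=\sqrt{T/B}\,\bar v_b$. A martingale difference array has a normal limit if its conditional variances sum to a constant in probability and it satisfies the conditional Lindeberg condition (Hall and Heyde, 1980, Corollary 3.1). Assumption 5(iii) gives the first requirement and Assumption 1 the second. By the Cramér–Wold device, $(Z_1,\dots,Z_B)$ converges to independent $\mathcal N(0,\Sigma)$ vectors.

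Let $\bar Z$ and $S$ be the sample mean and the sample covariance matrix of the $Z_b$, with divisor $B-1$. Then $\sqrt T\bar v=\sqrt B\bar Z$, which completes (i). Uniformly over diversified $w$,

$$\sqrt T\{\widehat z^{\rm RW}(w)-z(w)\}=\sqrt B\,\beta_w'\bar Z+o_P(1),\qquad \sqrt T\,\widehat{\rm SE}(w)=(\beta_w'S\beta_w)^{1/2}+o_P(1).$$

Since $B>K$, the limit of $S$ is almost surely nonsingular. Since $|\beta_w|\ge c_2$ on $\mathcal P$, the studentized error equals

$$\frac{\sqrt B\,\beta_w'\bar Z}{(\beta_w'S\beta_w)^{1/2}}+o_P(1)$$

uniformly on $\mathcal P$. By Cauchy–Schwarz, the square of the leading term is at most $B\bar Z'S^{-1}\bar Z$. This converges to Hotelling's law $\frac{K(B-1)}{B-K}F_{K,B-K}$, which proves (ii).

If $K=1$, then $\beta_w$ cancels from the absolute value of the leading term. If $\beta_w$ converges to a constant, Slutsky's lemma applies. In both cases the limit is $|t_{B-1}|$, which proves (iii). ∎
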